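# Algebraic Function Classes Approximate the Bayes Error Exactly When They Interpolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A translation invariant kernel on $\mathbb R^d$ can approximate the Bayes risk of the hinge loss for all distributions only if its spectrum is the whole space. We show that classification itself needs much less. If the spectrum is semialgebraic, the Bayes classification risk is approximated for all distributions if and only if the kernel is strictly positive definite. A support vector machine (SVM) with such a kernel may have error tending to $1/2$ on a noise-free problem. Yet it becomes universally consistent once it ignores a vanishing fraction of the sample, selected at random by location alone. These results follow from a Runge type theorem for translation invariant classes generated by exponentials on algebraic varieties. In particular, the solutions of a homogeneous linear system of partial differential equations with constant coefficients are dense in measure if and only if they interpolate on finite sets.

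## 1 Introduction

Let P be a distribution on $\mathbb R^d\times\{-1,1\}$. The classification risk of a measurable $f:\mathbb R^d\to\mathbb R$ is

$$\mathcal R_{\mathrm P}(f):=\mathrm P\{(x,y):\operatorname{sign}f(x)\neq y\},$$

where $\operatorname{sign}0:=1$. Its smallest value $\mathcal R^*_{\mathrm P}$ is the Bayes error. A learning method with outputs in a class $F$ can be universally consistent only if

$$\inf_{f\in F}\mathcal R_{\mathrm P}(f)=\mathcal R_{\mathrm P}^*\qquad\text{for all P}. \tag{1}$$

We call classes satisfying (1) *classification rich*.

Steinwart, Hush and Scovel [1] studied the corresponding property for continuous losses. For the hinge loss and many other convex losses, they showed that a linear class has it exactly when it is dense in suitable spaces $L_p(\mathrm P_X)$. For a reproducing kernel Hilbert space (RKHS) this forces the kernel to be strictly positive definite. That condition is far from sufficient: the spectral measure of a translation invariant kernel must have full support [3, 4]. Even on a cube, universality in the sense of [2] fails when the spectrum lies in an algebraic hypersurface, cf. [5]. This excludes, for example, kernels built to satisfy a linear differential equation [6].

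These obstructions concern the surrogate loss, and they leave (1) undecided. In this work we decide it for all translation invariant classes generated by algebraic families of exponentials. Such a class is classification rich if and only if it interpolates on finite sets. The reason is that it is then *universal* on products of Cantor sets in suitable coordinates, and such sets carry almost all the mass of any distribution. It follows that the Bayes error can be reached by convex optimization after some data are discarded.

Several special cases and ingredients are known.

- For a scalar elliptic equation, approximation on Cantor sets follows from the Lax–Malgrange theorem [8]. Runge theorems also exist for certain non-elliptic operators, including the heat and Schrödinger operators [9, 10].
- For gradient fields, Alberti [11] proved a Lusin theorem with exact agreement on a large set. See [12] for a related result on other differential constraints.
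- Almost everywhere approximation with sparse discrete spectra is studied in [13]. Lusin's theorem is applied to universal kernels in [7].
- Our use of a branch at infinity is modelled on Hörmander's construction of solutions supported in a characteristic half-space [14, Thm. 8.6.7].

The characterization below needs no ellipticity or homogeneity, and it covers arbitrary overdetermined and vector-valued systems.

Section 2 introduces algebraic classes and gives examples. Section 3 states the results and applies them to differential equations, SVMs and Gaussian networks. All proofs are in Section 4.

## 2 Preliminaries: Algebraic Classes and Perforated Sets

We write $\xi\cdot x:=\sum_j\xi_jx_j$, also for complex vectors. A *variety* is a non-empty irreducible algebraic subset of $\mathbb C^d$. Given a variety $Z$ and a polynomial map $q:\mathbb R^d\times\mathbb C^d\to\mathbb C^m$, we set

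$$E(Z,q):=\operatorname{span}\{x\mapsto q(x,\xi)e^{\xi\cdot x}:\xi\in Z\}.$$

**Definition 1.** *A linear space $F$ of continuous functions $\mathbb R^d\to\mathbb C^m$ is an* algebraic class *if its closure under locally uniform convergence is translation invariant and equals the closure of a finite sum $\sum_jE(Z_j,q_j)$. A real linear space $F$ of real functions is an algebraic class if $F+iF$ is one.*

*Example 1.* Let $A$ be a matrix of polynomials with $m$ columns. The smooth solutions $u:\mathbb R^d\to\mathbb C^m$ of $A(\partial)u=0$ form an algebraic class. Indeed, the Ehrenpreis–Palamodov fundamental principle [15, Ch. 8] provides finitely many spaces $E(Z_j,q_j)$ of solutions such that every smooth solution is a sum of locally uniformly convergent integrals $\int_{Z_j}q_j(x,\xi)e^{\xi\cdot x}d\nu_j(\xi)$. ◁

Recall that a subset of $\mathbb R^d$ is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

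*Example 2.* If $S\subset\mathbb R^d$ is semialgebraic and $\gamma\in\mathbb C\setminus\{0\}$, then the functions $e^{\gamma s\cdot x}$, $s\in S$, span an algebraic class. This is shown in Lemma 1. ◁

*Example 3.* By Bochner's theorem, a continuous translation invariant real kernel has the form

$$k(x,x')=\int e^{i\omega\cdot(x-x')}\,d\rho(\omega)$$

with a finite symmetric measure $\rho$. We call $\Lambda:=\operatorname{supp}\rho$ its *spectrum*. A compactly supported complex measure annihilates the RKHS $H$ of $k$ if and only if its Fourier transform vanishes on $\Lambda$. By the Hahn–Banach theorem, $H+iH$ and $\operatorname{span}\{e^{i\omega\cdot x}:\omega\in\Lambda\}$ therefore have the same locally uniform closure. Hence $H$ is an algebraic class whenever $\Lambda$ is semialgebraic. ◁

We say that $F$ *interpolates* if arbitrary values on an arbitrary finite set are attained by some $f\in F$. An RKHS interpolates if and only if its kernel is strictly positive definite. For a distribution $\mu$ on $\mathbb R^d$, we denote by $L_0(\mu)$ the space of measurable functions with convergence in probability.

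**Definition 2.** *Let $V\subset\mathbb R^d\setminus\{0\}$ be finite. A compact set $K\subset\mathbb R^d$ is* $V$-perforated *if $v\cdot K:=\{v\cdot x:x\in K\}$ has empty interior for every $v\in V$.*

*Example 4.* If $V$ is a basis and $C\subset\mathbb R$ is a Cantor set, then $\{x:v\cdot x\in C\text{ for all }v\in V\}$ is $V$-perforated. By choosing $C$ of large measure, we can fill a parallelepiped up to an arbitrarily small volume. ◁

## 3 Main Results

We begin with the general characterization.

**Theorem 1.** *For an algebraic class $F$ of functions $\mathbb R^d\to\mathbb C^m$ the following statements are equivalent:*

*i) $F$ interpolates.*

*ii) There are no $a\in\mathbb C^m\setminus\{0\}$, $n\ge1$, $v_1,\dots,v_n\in\mathbb R^d\setminus\{0\}$ and $c_1,\dots,c_n\in\mathbb C$ such that, in the weak sense,*

$$(\partial_{v_1}-c_1)\cdots(\partial_{v_n}-c_n)(a\cdot f)=0,\qquad f\in F. \tag{2}$$

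*iii) There is a finite $V\subset\mathbb R^d\setminus\{0\}$ such that $F$ is dense in $C(K,\mathbb C^m)$ for every $V$-perforated $K$.*

*iv) $F$ is dense in $L_0(\mu)$ for every distribution $\mu$ on $\mathbb R^d$.*

*v) Every measurable function $\mathbb R^d\to\mathbb C^m$ is, Lebesgue almost everywhere, the limit of a sequence in $F$.*

*If $m=1$, the set $V$ in iii) can be chosen to be a basis of $\mathbb R^d$.*

The main step is a structural result that also applies when these conditions fail. For a variety $Z$, let $W_Z$ be the smallest linear subspace of $\mathbb R^d$ with $Z-Z\subset W_Z+iW_Z$. Let $\pi_Z$ be the orthogonal projection onto it.

**Theorem 2.** *For every variety $Z$ there is a basis $V$ of $W_Z$ with the following property. For every polynomial map $q$ and every $V$-perforated $K$, the closure of $E(Z,q)$ in $C(K,\mathbb C^m)$ is invariant under multiplication by $h\circ\pi_Z$ for all continuous $h:W_Z\to\mathbb C$.*

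Thus on perforated sets a curved variety is as expressive as the smallest flat with real directions that contains it. For learning problems, Theorem 1 has the following consequence.

**Corollary 1.** *An algebraic class $F$ of functions $\mathbb R^d\to\mathbb R$ is classification rich if and only if it interpolates. In this case $F$ also approximates, for every distribution, the Bayes risk of every bounded loss $L(x,y,t)$ that is continuous in $t$.*

For a single differential equation the criterion can be read off from the symbol.

**Corollary 2.** *Let $p$ be a non-constant polynomial. The smooth solutions of $p(\partial)u=0$ on $\mathbb R^d$ have the properties of Theorem 1 if and only if $p$ is not a constant multiple of a product of factors $v\cdot\xi-c$ with $v\in\mathbb R^d$ and $c\in\mathbb C$.*

*Example 5.* Every measurable function is an almost everywhere limit of global solutions of the heat equation. The same holds for the Schrödinger and Klein–Gordon equations. For the wave equation it holds exactly when there are at least two space variables.

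Maxwell's equations in vacuum also satisfy the conditions of Theorem 1. To see this, apply (2) with $a=(a_1,a_2)$ to the plane waves $(b,\theta\times b)e^{i\tau(\theta\cdot x-t)}$, where $\|\theta\|=1$ and $b\perp\theta$. We obtain $a_1\cdot b+a_2\cdot(\theta\times b)=0$ for a dense set of directions $\theta$, and hence for all of them. Replacing $\theta$ by $-\theta$ gives $a=0$. ◁

We now turn to kernels. For semialgebraic spectra, the necessary condition of [1, Cor. 4] is the exact condition for classification.

**Theorem 3.** *Let $k$ be a continuous translation invariant kernel on $\mathbb R^d$ with RKHS $H$ and semialgebraic spectrum $\Lambda$. Then the following statements are equivalent:*

*i) $H$ is classification rich.*

*ii) $k$ is strictly positive definite.*

*iii) $\Lambda$ is not contained in finitely many affine hyperplanes.*

*iv) There is a basis $V$ of $\mathbb R^d$ such that $k$ is universal on every $V$-perforated set.*

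By Example 3, property iv) is preserved when the spectrum is enlarged. It therefore holds for every spectrum that merely contains a semialgebraic set satisfying iii).

*Example 6.* In every dimension, the kernel

$$k(x,x'):=\int_0^1\cos\Big(\sum_{j=1}^dt^j(x_j-x_j')\Big)dt$$

satisfies these conditions, although its spectrum consists of only two arcs. ◁

Property iv) suggests an algorithm. Write $V=\{v_1,\dots,v_d\}$. For each integer $r\ge1$, fix a closed, nowhere dense, 1-periodic set $C_r\subset\mathbb R$ such that $[0,1]\setminus C_r$ has measure at most $1/r$. Put

$$K_r:=\{x:v_j\cdot x\in C_r\cap[-r,r]\text{ for all }j\},\qquad Q:=\{z:0\le v_j\cdot z\le1\text{ for all }j\}.$$

Given a sample $((x_i,y_i))_{i\le n}$ from $\mathrm P^n$, draw $z$ independently and uniformly from $Q$. The *perforated SVM* is

$$f_n:=\arg\min_{f\in H}\ \lambda_n\|f\|_H^2+\frac1n\sum_{i=1}^n\mathbf 1_{K_{r_n}+z}(x_i)\max\{0,1-y_if(x_i)\}. \tag{3}$$

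Omitting the indicator gives the ordinary SVM $f_n^\circ$.

**Theorem 4.** *Let $k$ satisfy the assumptions and the equivalent conditions of Theorem 3, and let $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

*i) There is a sequence $r_n\to\infty$ such that $\mathbb E\,\mathcal R_{\mathrm P}(f_n)\to\mathcal R^*_{\mathrm P}$ for every* P. *For every* P, *the expected fraction of sample points ignored in (3) tends to zero.*

*ii) If $\Lambda$ has empty interior and $n\lambda_n^2\to\infty$, there is a compactly supported* P *with $\mathcal R^*_{\mathrm P}=0$ and $\mathbb E\,\mathcal R_{\mathrm P}(f_n^\circ)\to1/2$.*

For instance, take the kernel of Example 6 with $d\geq2$ and $\lambda_n=n^{-1/3}$. On the distribution in ii), the SVM trained on all data is asymptotically no better than guessing. The same SVM trained on almost all data has error tending to zero. Theorem 4 gives no rate of convergence, and $f_n$ may be very large on the ignored region.

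Next we consider the Gaussian kernels $k_\sigma(x,s):=\exp(-\|x-s\|^2/\sigma^2)$. Their RKHSs are rich by [1]. We ask what remains of this when the centres $s$ are restricted.

**Corollary 3.** *Let $\sigma>0$ and let $S\subset\mathbb R^d$ be semialgebraic. Then $\operatorname{span}\{k_\sigma(\cdot,s):s\in S\}$ is classification rich if and only if $S$ is not contained in finitely many affine hyperplanes.*

If the widths are free, we can treat arbitrary sets $S$. Let

$$G_S:=\operatorname{span}\{k_\sigma(\cdot,s):s\in S,\ \sigma>0\}.$$

Deciding when $G_S$ is dense in $C(\mathbb R^d)$ is a problem of Lin and Pinkus. Agranovsky and Quinto [16] solved it for $d=2$; see [17] for partial results when $d=3$. The zero set of every non-zero homogeneous harmonic polynomial is an obstruction to denseness. For classification, all curved obstructions disappear. By a *Coxeter arrangement* we mean a finite, possibly empty, union of hyperplanes with a common point that is invariant under reflection in each of them.

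**Theorem 5.** *Let $d\ge2$ and $S\subset\mathbb R^d$.*

*i) If $G_S$ is not classification rich, then $S$ is contained in the union of a Coxeter arrangement and finitely many affine subspaces of dimension at most $d-2$.*

*ii) If $S$ is contained in the union of a Coxeter arrangement and a finite set, then $G_S$ is not classification rich.*

For $d=2$ the two parts match. For $d\ge3$ we do not know whether ii) extends to subspaces of dimension between $1$ and $d-2$.

Finally, Theorem 3 does need an assumption on the spectrum.

**Proposition 1.** *There is a continuous, translation invariant, strictly positive definite kernel on $\mathbb R$ whose RKHS is not classification rich.*

## 4 Proofs

**Lemma 1.** *Let $S\subset\mathbb R^d$ be semialgebraic, let $Z_1,\dots,Z_N$ be the irreducible components of its Zariski closure in $\mathbb C^d$, and let $\gamma\ne0$. Then $\operatorname{span}\{e^{\gamma s\cdot x}:s\in S\}$ and $\sum_jE(\gamma Z_j,1)$ have the same locally uniform closure.*

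*Proof.* Laplace transforms of compactly supported measures are entire. By the Hahn–Banach theorem it thus suffices to show that an entire function vanishing on $S$ vanishes on each $Z_j$.

The semialgebraic set $S\cap Z_j$ is Zariski dense in $Z_j$, so its real dimension is $\dim_{\mathbb C}Z_j$ [18, Sect. 2.8]. The singular locus of $Z_j$ has smaller dimension. Hence $S\cap Z_j$ contains a real analytic manifold $M$ of dimension $\dim_{\mathbb C}Z_j$ consisting of regular points. Since $M\subset\mathbb R^d$, it is a maximal totally real submanifold of $Z_j$. The function therefore vanishes on an open subset of the regular locus, which is connected and dense in $Z_j$. □

**Lemma 2.** *Let $V\subset\mathbb R^d\setminus\{0\}$ be finite, $\mu$ a distribution, $g$ a measurable function and $\varepsilon>0$. Then there is a $V$-perforated $K$ with $\mu(K)>1-\varepsilon$ on which $g$ is continuous.*

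*Proof.* The law of each $v\cdot x$ has at most countably many atoms. So there is a countable dense $D\subset\mathbb R$ such that $\{x:v\cdot x\notin D\text{ for all }v\in V\}$ has measure one. Every compact subset of this set is $V$-perforated, and Lusin's theorem gives the assertion. □

We will use two classical facts.

**(A)** *Carlson's theorem* [19, Sect. 5.8]. If $g$ is holomorphic on a closed half-plane, satisfies $|g(s)|\le Ce^{C|s|}$ there, and is $O(e^{-\delta|s|})$ on the boundary line for some $\delta>0$, then $g=0$.

**(B)** Any two distinct points of an irreducible projective variety lie on an irreducible algebraic curve contained in it [20, Sect. 6].

*Proof (of Theorem 2).* Let $\mathcal C$ denote the closure of $E(Z,q)$ in $C(K,\mathbb C^m)$. We construct linearly independent $v_1,v_2,\ldots\in W_Z$, depending only on $Z$, with the following property.

$(\ast_j)$ If $K$ is $\{v_1,\dots,v_j\}$-perforated, then $\mathcal C$ is invariant under multiplication by $h(v_l\cdot x)$ for all $l\le j$ and all continuous $h:\mathbb R\to\mathbb C$.

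Once $j=\dim W_Z$, the assertion follows from the Stone–Weierstrass theorem. Since $(\ast_0)$ is void, suppose that $(\ast_j)$ holds for some $j<\dim W_Z$.

*Step 1: the next direction.* Let $\Pi$ be the complex linear extension of the orthogonal projection onto $\{v_1,\dots,v_j\}^\perp$. By the minimality of $W_Z$, the map $\Pi$ is not constant on $Z$.

Let $\hat Z$ be the closure of $\{(\xi,\Pi\xi):\xi\in Z\}$ in $\mathbb P^d\times\mathbb P^d$. This is an irreducible projective variety. Its image in the second factor is projective and has positive dimension, so it meets the hyperplane at infinity. Fix a point $p\in\hat Z$ whose second coordinate is $[0:w]$. Scale $w$ so that

$$v:=\operatorname{Re}w\ne0 .$$

The set $\Pi Z$ lies in a translate of the complexification of $W_Z\cap\{v_1,\dots,v_j\}^\perp$. Hence $v$ belongs to this real subspace, and we may set $v_{j+1}:=v$.

From now on let $K$ be $\{v_1,\dots,v_{j+1}\}$-perforated. For $\xi\in Z$, the functions $e^{\pm(\xi-\Pi\xi)\cdot x}$ are products of continuous functions of $v_1\cdot x,\dots,v_j\cdot x$. By $(\ast_j)$ they multiply $\mathcal C$ into itself. In particular,

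$$u_\xi(x):=q(x,\xi)e^{\Pi\xi\cdot x}\quad\text{belongs to }\mathcal C\text{ for all }\xi\in Z. \tag{4}$$

*Step 2: a half-plane of frequencies.* Fix $\xi_0\in Z$. By (B), there is an irreducible curve in $\hat Z$ through $(\xi_0,\Pi\xi_0)$ and $p$. Its normalization is a connected compact Riemann surface $\Sigma$. The first coordinate defines a meromorphic map $\xi$ on $\Sigma$. Let $\Sigma'$ be the complement of its finitely many poles. Then $\Sigma'$ is connected and $\xi_0\in\xi(\Sigma')\subset Z$.

At a point of $\Sigma$ above $p$, the map $\Pi\xi$ has a pole whose leading Laurent coefficient is a non-zero multiple of $w$. In a suitably scaled local coordinate $t$ we thus have

$$\Pi\xi(t)=t^{-n}(w+O(t))$$

for some $n\ge1$. Put $t(s):=(s+ib)^{-1/n}$, using the principal branch. For sufficiently large $b>0$, this maps the half-plane $\operatorname{Im}s\ge0$ holomorphically into $\Sigma'$. On this half-plane $\xi(t(s))$ grows at most polynomially, and

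$$\Pi\xi(t(s))=sw+o(|s|)\qquad\text{as }|s|\to\infty. \tag{5}$$

*Step 3: cutting along a gap.* Let $c\in\mathbb R\setminus v\cdot K$, and choose $\delta>0$ with $|v\cdot x-c|\ge\delta$ on $K$. Write

$$K_-:=K\cap\{v\cdot x<c\},\qquad K_+:=K\setminus K_- .$$

Let $\nu$ be a $\mathbb C^m$-valued measure on $K$ that annihilates $\mathcal C$. By (4), for $\zeta\in\Sigma'$ we have

$$G(\zeta):=\int_{K_-}u_{\xi(\zeta)}\cdot d\nu=-\int_{K_+}u_{\xi(\zeta)}\cdot d\nu . \tag{6}$$

The function $G$ is holomorphic on $\Sigma'$, and $g(s):=e^{-cs}G(t(s))$ has exponential type on the half-plane. For real $s$, (5) yields

$$\big|e^{-cs}u_{\xi(t(s))}(x)\big|\le\exp\big(s(v\cdot x-c)+o(|s|)\big)$$

uniformly in $x\in K$. We use the first integral in (6) for $s\to+\infty$ and the second for $s\to-\infty$. In both cases $g(s)=O(e^{-\delta|s|/2})$, and so $g=0$ by (A).

Consequently $G$ vanishes on an open subset of $\Sigma'$, hence everywhere. In particular, $\nu$ annihilates the continuous function $\mathbf 1_{K_-}u_{\xi_0}$. Since $\nu$ was arbitrary, this function belongs to $\mathcal C$. Multiplying it by $e^{(\xi_0-\Pi\xi_0)\cdot x}$ gives

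$$\mathbf 1_{K_-}(x)\,q(x,\xi_0)e^{\xi_0\cdot x}\in\mathcal C .$$

As $\xi_0\in Z$ was arbitrary, $\mathcal C$ is invariant under multiplication by $\mathbf 1_{\{v\cdot x<c\}}$.

Finally, the admissible numbers $c$ are dense in $\mathbb R$. Linear combinations of these indicators therefore approximate every continuous function of $v\cdot x$ uniformly on $K$. This proves $(\ast_{j+1})$. □

*Proof (of Theorem 1). ii) ⇒ iii).* Let $(Z_j,q_j)$ be as in Definition 1. A closed translation invariant space contains the derivatives of its smooth elements, and

$$(\partial_{x_l}-\xi_l)\big(qe^{\xi\cdot x}\big)=(\partial_{x_l}q)e^{\xi\cdot x}.$$

We may therefore assume that our finite list is closed under taking $x$-derivatives of the $q_j$. Call $j$ *flat* if $W_{Z_j}\ne\mathbb R^d$. By Taylor's formula, the space

$$U:=\operatorname{span}\{q_j(x,\xi):j\text{ not flat},\ \xi\in Z_j\}\subset\mathbb C^m$$

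does not depend on $x$.

Suppose that $U\ne\mathbb C^m$, and choose $a\ne0$ with $a\cdot u=0$ for all $u\in U$. If $j$ is not flat, then $a\cdot f=0$ for $f\in E(Z_j,q_j)$. If $j$ is flat, then $Z_j\subset\{v\cdot\xi=c\}$ for some real $v\neq0$ and some $c$, so a power of $\partial_v-c$ annihilates $E(Z_j,q_j)$. Take the product of these operators, or any single factor if there are none. Passing to locally uniform limits gives (2), a contradiction. Hence $U=\mathbb C^m$.

Let $V$ be the union of the bases that Theorem 2 provides for the non-flat $Z_j$, and let $K$ be $V$-perforated. The closure of $F$ in $C(K,\mathbb C^m)$ then contains $h\,q_j(\cdot,\xi)$ for all $h\in C(K)$, all non-flat $j$ and all $\xi\in Z_j$. Near each point, the values of $m$ of these functions $q_j(\cdot,\xi)$ form a basis of $\mathbb C^m$. A partition of unity now gives iii).

If $m=1$, a single non-flat $Z_j$ suffices, together with the derivatives of a $q_j$ that is not identically zero on $\mathbb R^d\times Z_j$. Then $V$ is a basis.

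*iii) ⇒ iv)* follows from Lemma 2.

*iv) ⇒ i) and v).* For i), take the uniform distribution on a finite set and recall that finite-dimensional subspaces are closed. For v), take a Gaussian distribution and pass to a subsequence.

*i) or v) ⇒ ii).* Assume (2), and consider the convolution operators

$$D_lg(x):=e^{-c_l}g(x+v_l)-g(x)=\int_0^1e^{-c_lt}\big((\partial_{v_l}-c_l)g\big)(x+tv_l)\,dt ,$$

where the last expression is understood weakly. Convolution operators commute, so $D_1\cdots D_n(a\cdot f)=0$ for $f\in F$. This product is not the zero operator, since it multiplies $e^{\xi\cdot x}$ by $\prod_l(e^{v_l\cdot\xi-c_l}-1)$. Hence there are distinct points $x_1,\dots,x_N$ and non-zero numbers $\alpha_1,\dots,\alpha_N$ with

$$\sum_{l=1}^N\alpha_l\,a\cdot f(x+x_l)=0,\qquad x\in\mathbb R^d,\ f\in F.$$

This contradicts i). The identity also holds almost everywhere for almost everywhere limits. It fails for $\bar a\mathbf 1_B$ when $B$ is a sufficiently small ball, which contradicts v). □

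*Proof (of Corollary 1).* Suppose that $F$ interpolates. We apply Theorem 1 to $F+iF$ and take real parts. Every real measurable function is then a $\mathrm P_X$-almost sure limit of functions in $F$. For bounded continuous losses the assertion follows by dominated convergence. For classification, we approximate a Bayes classifier with values $\pm1$.

If $F$ does not interpolate, there are distinct points $x_l$ and real $\alpha_l\ne0$ with $\sum_l\alpha_lf(x_l)=0$ for all $f\in F$. We may assume $\alpha_1<0$. Let P be uniform on the pairs $(x_l,\operatorname{sign}\alpha_l)$, so that $\mathcal R^*_{\mathrm P}=0$. A function classifying all these points correctly would make the sum positive. Thus every $f\in F$ misclassifies at least one of them. □

*Proof (of Corollary 2).* If $p$ is such a product, then (2) holds. Conversely, if (2) holds, apply it to the solutions $e^{\xi\cdot x}$ with $p(\xi)=0$. We find that $\prod_l(v_l\cdot\xi-c_l)$ vanishes on the zero set of $p$. By the Nullstellensatz, each irreducible factor of $p$ is a multiple of one of these linear factors. □

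*Proof (of Theorem 3 and Corollary 3).* The exponential $e^{\gamma s\cdot x}$ satisfies (2) exactly when $\gamma\,v_l\cdot s=c_l$ for some $l$. The class of Example 2 therefore satisfies an identity (2) exactly when $S$ is covered by finitely many affine hyperplanes. Theorem 3 now follows from Example 3, Theorem 1 and Corollary 1.

For Corollary 3, observe that $k_\sigma(x,s)$ is a positive multiple of $e^{-\|x\|^2/\sigma^2}e^{2s\cdot x/\sigma^2}$. The common first factor does not affect signs. □

*Proof (of Theorem 4).* We write $\kappa:=k(0,0)>0$.

*i).* Fix a sequence $(g_l)$ that is uniformly dense in the continuous functions with compact support. It is dense in $L_1(\mu)$ for every distribution $\mu$.

The functions $g_l(\cdot+z)$ with $l\le r$ and $z\in Q$ form a compact subset of $C(K_r)$. Moreover, $H$ is dense in $C(K_r)$ and translations are isometries of $H$. Hence there is a $B_r<\infty$ such that for all $l\le r$ and $z\in Q$ some $f\in H$ satisfies

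$$\|f\|_H\le B_r\qquad\text{and}\qquad|f-g_l|\le1/r\ \text{ on }K_r+z. \tag{7}$$

Choose $r_n\to\infty$ so slowly that $\lambda_nB_{r_n}^2\to0$. This choice does not involve P.

Now fix P, a Bayes classifier $f^*$ with values $\pm1$, and an index $l$. Let $r=r_n\ge l$, condition on $z$, and let $\mathcal R_z$ be the risk under P of the loss in (3). Comparison with $f=0$ gives $\|f_n\|_H\le\lambda_n^{-1/2}$. By symmetrization and contraction [21], the expected supremum of true minus empirical risk over this ball is at most $2\sqrt{\kappa/(n\lambda_n)}$. Comparing $f_n$ with the function in (7), and using that the loss is 1-Lipschitz, we obtain

$$\mathbb E\big[\mathcal R_z(f_n)\mid z\big]-\mathcal R_z(f^*)\le\lambda_nB_r^2+\frac1r+\|g_l-f^*\|_{L_1(\mathrm P_X)}+2\sqrt{\frac{\kappa}{n\lambda_n}} .$$

At each $x$, the conditional excess classification risk is at most the conditional excess hinge risk [22]. Therefore

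$$\mathcal R_{\mathrm P}(f_n)-\mathcal R^*_{\mathrm P}\le\mathcal R_z(f_n)-\mathcal R_z(f^*)+\mathrm P_X\big(\mathbb R^d\setminus(K_r+z)\big).$$

If $\max_j|v_j\cdot x|\le r-1$, the probability that $x\notin K_r+z$ is at most $d/r$. So the expectation of the last term, which is the expected ignored fraction, tends to zero. We conclude that

$$\limsup_{n\to\infty}\mathbb E\,\mathcal R_{\mathrm P}(f_n)-\mathcal R^*_{\mathrm P}\le\|g_l-f^*\|_{L_1(\mathrm P_X)}.$$

Taking the infimum over $l$ proves i).

*ii).* A semialgebraic set with empty interior lies in the zero set of a non-zero real polynomial $p$. Replacing $p(\omega)$ by $p(\omega)p(-\omega)$, we may assume that $p$ is even. Let $\varphi\neq0$ be real, smooth and compactly supported, and put $g:=p(-i\partial)\varphi$. Then $g$ is real and non-zero, and its Fourier transform vanishes on $\Lambda$.

Let $\mathrm P_X$ have density $|g|/\|g\|_1$ and let $y=\operatorname{sign}g(x)$. Then $\mathcal R^*_{\mathrm P}=0$ and $\mathbb E\,yk(x,\cdot)=0$. Define

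$$\tilde f_n:=\frac1{2n\lambda_n}\sum_{i=1}^ny_ik(x_i,\cdot).$$

This function minimizes $\lambda_n\|f\|_H^2+\frac1n\sum_i(1-y_if(x_i))$. That expression is a lower bound for the SVM objective, with equality when $\|f\|_\infty\le1$. Since

$$\mathbb E\|\tilde f_n\|_\infty^2\le\kappa\,\mathbb E\|\tilde f_n\|_H^2=\frac{\kappa^2}{4n\lambda_n^2}\to0,$$

we have $f_n^\circ=\tilde f_n$ with probability tending to one.

For $x\in\operatorname{supp}\mathrm P_X$, the variables $y_ik(x_i,x)$ are bounded and centred. Their variance is positive because $k$ is continuous and $k(x,x)>0$. By the central limit theorem, each sign of $\tilde f_n(x)$ has probability tending to $1/2$. Integrating over $x$ finishes the proof. □

*Proof (of Theorem 5). i).* We may assume $S\neq\emptyset$. Put $\Phi(x):=(x,\|x\|^2)$. Up to constant factors, the generators of $G_S$ are the functions $e^{\omega\cdot\Phi(x)}$ with $\omega$ in the cone

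$$\{\tau(2s,-1):\tau>0,\ s\in S\}.$$

Let $Z_j\subset\mathbb C^{d+1}$ be the irreducible components of its Zariski closure. They are cones, so they contain $0$. If an entire function vanishes on the original cone, so does each of its homogeneous Taylor components, and hence the function vanishes on all $Z_j$. Thus the locally uniform closed span of our exponentials on $\mathbb R^{d+1}$ contains each $E(Z_j,1)$.

Consider the possibly empty affine subspaces

$$A_j:=\{s:(2s,-1)\in W_{Z_j}\}$$

and their union $S'\supset S$. We apply Theorem 2 and Lemma 2 to the image of an arbitrary distribution $\mu$ under $\Phi$. This shows that the closure of $G_S$ in $L_0(\mu)$ contains $G_{S'}$.

Since $G_S$ is not classification rich, $G_{S'}$ cannot be dense in $C(\mathbb R^d)$. Let $\nu\ne0$ be a compactly supported signed measure annihilating it, and put

$$N:=\Big\{s:\int\|x-s\|^{2n}d\nu(x)=0\text{ for all }n\ge0\Big\}.$$

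This algebraic set consists of the points $s$ for which $\nu$ annihilates $G_{\{s\}}$. It contains $S'$. It differs from $\mathbb R^d$ because convolution with a Gaussian is injective. In particular, $N$ contains only finitely many hyperplanes.

Suppose that $\{x_d=0\}$ is one of them. Then the image of $\nu$ under $x\mapsto(x_1,\dots,x_{d-1},\|x\|^2)$ has a Laplace transform vanishing on an open set, so this image is zero. The map identifies only mirror points, and hence $\nu$ is odd under reflection in $\{x_d=0\}$. By a change of coordinates, the same holds for every hyperplane in $N$.

Each such reflection therefore preserves $N$ and fixes the barycentre of $|\nu|$. The hyperplanes in $N$ thus form a Coxeter arrangement. Every $A_j$ that is not one of them has dimension at most $d-2$.

*ii).* Let $\Delta$ be the group generated by the reflections of the arrangement. It is finite, since it fixes a point and acts faithfully on the finite set of unit normals. We may assume that the finite set $\{s_1,\dots,s_M\}$ is non-empty and $\Delta$-invariant.

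Choose a prime $\ell>\max\{2M,|\Delta|\}$. Let $R_j$ be the rotation by $2\pi/\ell$ in the first two coordinates that fixes $s_j$, and let $\Gamma$ be the group generated by $R_1,\dots,R_M$. Each element of $\Gamma$ is a translation or has order $\ell$, so $\Gamma\cap\Delta$ is trivial. The translations have finite index, so $\Gamma$ is amenable.

We use the standard counting argument for amenable groups. By Følner's criterion, there is a finite non-empty $\Omega\subset\Gamma$ with $|\langle R_j\rangle\Omega|\le2|\Omega|$ for all $j$. In total, $\Omega$ meets at most $2M|\Omega|/\ell<|\Omega|$ cosets of the form $\langle R_j\rangle\gamma$. Hence there is a non-zero real vector $(\alpha_\gamma)_{\gamma\in\Omega}$ whose sum over each such coset is zero.

For a generic point $x_0$, the points $w\gamma x_0$ with $w\in\Delta$ and $\gamma\in\Omega$ are distinct. Thus

$$\nu:=\sum_{w\in\Delta}\sum_{\gamma\in\Omega}\det(w)\,\alpha_\gamma\,\delta_{w\gamma x_0}\neq0 .$$

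For each fixed $w$, the inner sum annihilates all radial functions centred at any of the $s_j$. Moreover, $\nu$ is odd under each reflection of the arrangement. Hence $\nu$ annihilates $G_S$, and the second part of the proof of Corollary 1 applies. □

*Proof (of Proposition 1).* Choose $\omega_n\in[10^n,10^n+1]$, $n\geq1$, independently and uniformly, and set

$$k(x,x'):=\sum_n2^{-n}\cos\big(\omega_n(x-x')\big).$$

If $k$ is not strictly positive definite, all $\omega_n$ are zeros of a non-zero analytic function $|\sum_{l\le N}\alpha_le^{i\omega x_l}|^2$ with $2N$ real parameters. Each zero is a simple zero of this function or of one of its derivatives. By the implicit function theorem, $(\omega_1,\dots,\omega_{2N+1})$ then lies in a fixed countable union of smooth images of open subsets of $\mathbb R^{2N}$. This is a null set, so $k$ is almost surely strictly positive definite.

Let $y=-1$ almost surely, and let the characteristic function of $\mathrm P_X$ be supported in $[-1,1]$. Every $f\in H$ is an absolutely convergent series with frequencies $\pm\omega_n$. A sum of at most four such frequencies lies in $[-1,1]$ only if they cancel in pairs. Hence $\mathbb Ef=0$ and $\mathbb Ef^4\le3(\mathbb Ef^2)^2$. Hölder's inequality gives

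$$\sqrt{\mathbb Ef^2/3}\le\mathbb E|f|=2\,\mathbb E\max\{f,0\}\le2\sqrt{\mathbb Ef^2\;\mathrm P_X(f>0)} .$$

Thus $\mathcal R_{\mathrm P}(f)\ge1/12$ if $\mathbb Ef^2>0$, and $\mathcal R_{\mathrm P}(f)=1$ otherwise, whereas $\mathcal R_{\mathrm P}^*=0$. □
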